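# Nonnegative Joins for Personalized PageRank: Nearly Tight Bounds on Stored Tables

Claude

*Autonomous unpublished manuscript*

## Abstract

FAST-PPR can be run from stored data: each node keeps a source table and a target table, and a Personalized PageRank query joins two tables. On a directed graph with $n$ nodes and $m=nd$ edges, tables of average size $O(\sqrt{d/\delta})$ suffice for threshold $\delta$, but popular targets receive much larger ones.

We determine how small the tables can be on worst-case graphs, up to a factor $n^{o(1)}$ and for constant teleport probability, among all *join schemes*. In such a scheme the keys are arbitrary, the weights are nonnegative, the estimate is an inner product, and its expectation on unreachable pairs is at most $\delta$. The optimal size of the largest table is
$$\min\{n,\ 1/\delta,\ (m/\delta)^{1/3}\}.$$
The same bound governs the average size of the two tables joined when the source is uniform and the target is sampled by PageRank. For sparse graphs and $\delta=1/n$, it is $n^{2/3}$ rather than $n^{1/2}$. Both results follow from matching upper and lower bounds on the trade-off between the source tables and the $r$ largest target tables, for every $r$.

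## 1 Introduction

The Personalized PageRank (PPR) $\pi_s(t)$ is the probability that a short random walk from $s$ stops at $t$. Lofgren, Banerjee, Goel and Seshadhri [1] showed that a search from both ends estimates values above a threshold $\delta$ in roughly $\sqrt{d/\delta}$ time, where $d$ is the average degree. This guarantee for their algorithm, FAST-PPR, is an average over uniformly random targets. Their experiments also sample targets by global PageRank, because real queries favor popular nodes.

To serve every target quickly, they propose storing both halves of the search [1, Section 5.3]. Each source stores its walks, each target stores its frontier, and a query is a database join. With $\sigma$ walks per source, the frontiers occupy $O(m/(\delta\sigma))$ space in total. This space can be spread very unevenly, and a single frontier can contain almost the whole graph.

Preprocessing need not imitate the search, however. It can inspect the entire graph, move information between sources and targets, and invent keys that correspond to no node. We therefore ask:

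> *How small can the stored tables be, if PPR is to be estimated by joining a table of the source with a table of the target?*

### 1.1 Our Contributions

We answer this question for *join schemes* (Definition 1). Their estimate is the inner product of two nonnegative tables. It must reach $\pi_s(t)/2$ with probability at least $1/2$ when $\pi_s(t)>\delta$, and have mean at most $\delta$ when $\pi_s(t)=0$. Keys and preprocessing are unrestricted. All bounds concern worst-case directed graphs and constant teleport probability.

- **A cube-root law for the largest table.** Up to a factor $n^{o(1)}$, the optimal maximum table size is $\min\{n,1/\delta,(m/\delta)^{1/3}\}$. The lower bound holds even on average, for a uniform source and a target sampled by PageRank (Corollary 1).

- **The full trade-off.** Suppose that source tables have mean size at most $\sigma$, where $\sigma$ is below $\min\{n,1/\delta\}$ by a suitable factor $n^{o(1)}$. Then the optimal mean size of the $r$ largest target tables is, up to a factor $n^{o(1)}$,
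$$\tau(\sigma,r)=\min\Big\{n,\ \frac{n}{\delta r},\ \frac{m}{\delta\sigma(\sigma+r)}\Big\}. \tag{1}$$
Theorems 1 and 2 prove the two directions. In this range of $\sigma$, source tables as small as those of FAST-PPR force some target to store $n^{1-o(1)}$ entries (Corollary 2).

For $m=\Theta(n)$ and $\delta=\Theta(1/n)$, the results read as follows.

| Quantity | Optimum over join schemes |
|---|---|
| Entries in the two tables, uniform source and target | $n^{1/2\pm o(1)}$ |
| The same, with the target sampled by PageRank | $n^{2/3\pm o(1)}$ |
| Largest table | $n^{2/3\pm o(1)}$ |
| Largest target table, if source tables have mean size $O(\sqrt n)$ | $n^{1-o(1)}$ |

The lower bound is the main contribution. The upper bound combines known tools.

## 2 Preliminaries

Let $G=(V,E)$ be a directed graph with $n$ nodes and at most $m$ edges, where $m\ge 2n$, and put $d=m/n$. Self-loops are allowed, and every node has an out-edge. The teleport probability $\alpha\in(0,1)$ is fixed, and hidden constants may depend on it. We assume that $0<\delta<\alpha$ and that $n$ is sufficiently large. We write $\log$ for $\log_2$.

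At each step, a walk stops with probability $\alpha$ and otherwise moves to a uniform out-neighbor. Then $\pi_s(t)$ is the probability that a walk from $s$ stops at $t$. The global PageRank of $t$ is $\pi(t)=\frac1n\sum_s\pi_s(t)$.

### 2.1 Existing Approaches and Lower Bounds

**Stored estimators.** Lofgren, Banerjee and Goel [2] simplified FAST-PPR to an unbiased inner product, using the reverse push of Andersen et al. [4]. Lofgren's thesis develops the stored version and asks whether its space can be reduced [3, Chapter 5 and Section 7.2.2]. Other indexes store information at selected hubs [5, 6].

**Lower bounds for PPR.** Without preprocessing, the $\Omega(1/\sqrt\delta)$ bound of [1] has been superseded. In the adjacency-list model, Bertram et al. [7] obtain $\tilde\Theta(\min\{m,1/\delta\})$ for worst-case targets and $\tilde\Theta(\min\{m,1/\delta,\sqrt{d/\delta}\})$ for uniform targets. They study instance-optimality in [8]. These bounds charge for discovering the graph, so they do not apply to stored tables.

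For stored data, the database bounds of [9, 10] and the labeling bounds of [11] recover part of the graph from what is stored. Such arguments extract at most $\tilde O(\min\{k^2,m\})$ bits from $k$ labels, so they stop at $\tilde O(\sqrt m)$ bits per label. Our $n^{2/3-o(1)}$ bound for sparse graphs passes this limit by using the structure of a join. We know of no earlier bound for PPR tables that does so at $\delta=\Theta(1/n)$.

**Hub labels and shortcuts.** Join schemes are the PPR analogue of 2-hop labels [12]. The closest construction to ours is that of Kosowski, Uznański and Viennot [13], who show that exact distances in sparse graphs need $n^{1-o(1)}$ hubs per node when hubs are nodes. We borrow their layering, which changes coordinates one at a time and then again in reverse order.

Obtaining unique paths from progression-free or convex sets goes back to Ruzsa and Szemerédi [14] and Hesse [15]. Progression-free sets also appear in the recent hub-labeling bounds of [16]. Hubs that are not nodes are studied for distances in [17]. Bernstein et al. [18] show that auxiliary nodes break the classical shortcut lower bounds, and they propose random edge deletion as a defense; see also [19]. We use that defense too. PPR adds a further constraint: the unique paths must have probability above $\delta$, and this determines our exponents.

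Our passage from rectangles to nonnegative weights follows the corruption method [20], as used for nonnegative rank in [21].

### 2.2 Intuition for the Construction

Take $m\approx n$, $\delta\approx1/n$ and $b=n^{1/3}$, and ignore factors $n^{o(1)}$. Build four layers, each a copy of $\mathbb Z_b\times[b]$. The first and third steps add an element of a progression-free set to the first coordinate. The middle step changes the second coordinate freely. This uses about $b^3=n$ edges.

There are $b^2$ sources and $b^2$ targets, so the mean PPR between them is about $b^{-2}$, far above $\delta$. Nevertheless, an $n^{-o(1)}$ fraction of the pairs are connected by exactly one path, of probability about $b^{-3}=\delta$. Delete half of the edges at random. The PPR of each such pair is now either about $\delta$ or zero.

A key held by a set $P$ of sources and a set $Q$ of targets contributes to all of $P\times Q$. We show that if this rectangle contains many more than $|P|+|Q|$ single-path pairs, then a sizable fraction of them have lost their path. Nonnegative weights cannot cancel the resulting error. Each stored entry is therefore useful for only a few pairs, and the tables need about $b^2=n^{2/3}$ entries each.

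### 2.3 Additional Definitions

A *table* is a nonnegative vector with finitely many nonzero entries, indexed by an arbitrary set of keys. Its *size* is the number of nonzero entries. For a random table, size always means expected size.

**Definition 1 (Join Scheme).** A join scheme for $(G,\delta)$ assigns to each node $v$ a source table $x_v$ and a target table $y_v$. The tables may be random, with any joint distribution. The join $J(s,t)=\sum_\omega x_s(\omega)y_t(\omega)$ must satisfy, for every pair $(s,t)$:

1. If $\pi_s(t)>\delta$, then $\mathbb P[J(s,t)\ge\pi_s(t)/2]\ge1/2$.
2. If $\pi_s(t)=0$, then $\mathbb E[J(s,t)]\le\delta$.

The scheme is *accurate* if it is deterministic and $|J(s,t)-\pi_s(t)|\le\max\{\delta,\pi_s(t)\}/4$ for all pairs.

**Definition 2 (Load).** For $r\in[n]$, the load $L_r$ is the mean size of the $r$ largest target tables. Thus $L_1$ is their maximum size and $nL_n$ is their total size.

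The definition covers the following estimators.

- Any random nonnegative tables that are accurate on all pairs at once with probability at least $1/2$. Conditioning on this event at most doubles the sizes.
- The estimator of [2], which is a nonnegative inner product and is unbiased.
- Stored FAST-PPR, with exact frontiers as in [1, Theorem 3]. Let $x_s$ indicate the nodes visited by the walks from $s$, and let $y_t$ indicate the target set and frontier of $t$. If FAST-PPR returns a positive estimate, then $J(s,t)\ge1$. If $t$ is unreachable from $s$, then $J(s,t)=0$.

The tables may also be generated at query time from an index of any size, provided that $x_s$ does not depend on $t$ and $y_t$ does not depend on $s$.

## 3 The SPLIT-JOIN Scheme

The scheme moves the most expensive targets into the source tables, a heavy–light split familiar from set intersection [22]. The remaining targets use the estimator of [2] or store their values directly. Define
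$$W_t=\sum_v\big(1+d^{in}(v)\big)\pi_v(t),\qquad\text{so that}\qquad\sum_tW_t\le n+m\le2m .$$

**Lemma 1 (Reverse push [4, 2]).** *For every $t$ and $\epsilon>0$, there are nonnegative vectors $p_t,\rho_t$ with at most $1+W_t/(\alpha\epsilon)$ nonzero entries in total, such that $\max_v\rho_t(v)\le\epsilon$ and, for all $s$,*
$$\pi_s(t)=p_t(s)+\sum_v\pi_s(v)\rho_t(v). \tag{2}$$

*Proof.* Start with $p_t=0$ and $\rho_t=\mathbf e_t$. While some $v$ has $z=\rho_t(v)>\epsilon$, push from $v$: set $\rho_t(v)=0$, add $\alpha z$ to $p_t(v)$, and add $(1-\alpha)z/d^{out}(u)$ to $\rho_t(u)$ for each in-neighbor $u$. This preserves (2), because
$$\pi_s(v)=\alpha\mathbf 1_{\{s=v\}}+(1-\alpha)\sum_{u\to v}\frac{\pi_s(u)}{d^{out}(u)}.$$
Each push raises $p_t(v)$ by more than $\alpha\epsilon$, and (2) gives $p_t(v)\le\pi_v(t)$. So the process ends, and every pushed node has $\pi_v(t)>\alpha\epsilon$. Apart from the initial entry, a pushed node $v$ accounts for at most $1+d^{in}(v)$ nonzero entries. ∎

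**Algorithm 1: SPLIT-JOIN$(G,\delta,\sigma)$**

1. Call the $\sigma$ targets with largest $W_t$ *heavy*. Set $\epsilon=\delta\sigma$ and $k=\lceil192\,\sigma\ln n\rceil$.
2. For each source $s$, run $k$ independent walks and store:
   - $x_s(\text{own},s)=1$;
   - $x_s(\text{walk},v)=$ the fraction of the walks that stop at $v$;
   - $x_s(\text{heavy},t)=\pi_s(t)$ for each heavy $t$.
3. For each heavy $t$, store only $y_t(\text{heavy},t)=1$.
4. For every other $t$, store the smaller of two tables:
   - the *column table*, with $y_t(\text{own},s)=\pi_s(t)$ whenever $\pi_s(t)>\delta/4$;
   - the *push table*, with $y_t(\text{own},s)=p_t(s)$ and $y_t(\text{walk},v)=\rho_t(v)$.

**Theorem 1.** *Let $1\le\sigma\le\min\{n,1/\delta\}$ be an integer. With probability at least $1-2/n^2$, SPLIT-JOIN outputs an accurate join scheme. Every source table has size $O(\sigma\log n)$. For every $r\in[n]$, the $r$-th largest target table has size $O(\tau(\sigma,r))$, and $L_r=O(\tau(\sigma,r)\log n)$.*

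*Proof.* We first check accuracy. The join is exact for heavy targets, and it errs by at most $\delta/4$ for column tables.

For a push table, the join is $p_t(s)$ plus the mean of $k$ independent variables in $[0,\epsilon]$. By (2), it is unbiased. Put $\mu=\max\{\delta,\pi_s(t)\}$. Each variable has variance at most $\epsilon\mu$, so Bernstein's inequality gives
$$\mathbb P\big[|J(s,t)-\pi_s(t)|>\mu/4\big]\le2e^{-k\mu/(48\epsilon)}\le2n^{-4}.$$
A union bound covers all pairs.

We now check sizes. A source table has at most $1+k+\sigma$ entries. A heavy target has one entry, and $\tau(\sigma,r)\ge1$. For the other targets we have three bounds.

- Every column table has at most $n$ entries.
- Column tables have at most $4n/\delta$ entries in total, so fewer than $r$ of them exceed $4n/(\delta r)$.
- Fewer than $r$ non-heavy targets have $W_t>2m/(\sigma+r)$. Otherwise, together with the heavy targets, they would have total weight above $2m$.

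With Lemma 1, these show that the $r$-th largest table has size $O(\tau(\sigma,r))$. Finally, $i\,\tau(\sigma,i)$ is nondecreasing in $i$, so $\frac1r\sum_{i\le r}\tau(\sigma,i)\le(1+\ln r)\,\tau(\sigma,r)$. ∎

## 4 Lower Bound for Join Schemes

**Theorem 2.** *There is a function $\eta=\eta(n)=2^{O((\log n)^{2/3})}$ with the following property. Let $m\ge2n$, $r\in[n]$ and $1\le\sigma\le\min\{n,1/\delta\}/\eta$. Then there is a directed graph with $n$ nodes and at most $m$ edges on which every join scheme with mean source table size at most $\sigma$ satisfies*
$$L_r\ge\frac{\tau(\sigma,r)}{\eta}\qquad\text{and}\qquad\sum_t\pi(t)\,\mathrm{size}(y_t)\ge\frac{\tau(\sigma,r)}{\eta}.$$

We build a *core* graph on which tables can do little better than list every source–target pair (Proposition 1). Appendix A then embeds copies of the core in a graph with the required parameters.

### 4.1 The Core Graph

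Let $M\ge3$ be odd. By Behrend's theorem [23], the set $\{0,\dots,(M-1)/2\}$ has a subset $A$ of size $M/2^{O(\sqrt{\log M})}$ with no nontrivial three-term arithmetic progression. Hence, for $c,c',c''\in A$,
$$c'+c''\equiv2c\pmod M\quad\Longrightarrow\quad c'=c''=c. \tag{3}$$

Fix integers $j\ge0$ and $g,h\ge1$. The graph $H$ has layers
$$U_0,U_1,\dots,U_j,V_j,\dots,V_1,V_0 .$$
Each $U_i$ is a copy of $\mathbb Z_M^j\times[g]$, and each $V_i$ is a copy of $\mathbb Z_M^j\times[h]$. We call the first $j$ coordinates *digits*. There are three kinds of edges.

- From $U_{i-1}$ to $U_i$: add any element of $A$ to digit $i$, and keep all other coordinates.
- From $U_j$ to $V_j$: keep the digits, and choose any last coordinate.
- From $V_i$ to $V_{i-1}$: add any element of $A$ to digit $i$, and keep all other coordinates.

A pair $(s,t)\in U_i\times V_i$ is *critical* if $s_l=t_l$ for $l\le i$, and $t_l-s_l\in\{2c:c\in A\}$ for $i<l\le j$. A path from $s$ to $t$ adds two elements of $A$ to each digit $l>i$. By (3), a critical pair is therefore connected by exactly one path. The number of critical pairs in $U_0\times V_0$ is
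$$C=|U_0|\,|V_0|\,(|A|/M)^j. \tag{4}$$

Now delete some edges of $H$. A critical pair is *live* if its path survives, and *dead* otherwise. For $P\subseteq U_i$ and $Q\subseteq V_i$, let $\mathrm{crit}(P,Q)$ and $\mathrm{dead}(P,Q)$ count the critical and the dead pairs in $P\times Q$. Let $N$ be the number of nodes of $H$, and put
$$\kappa=32\ln N,\qquad\Lambda=8j+4,\qquad\lambda=\kappa(2\kappa)^j .$$

### 4.2 Rectangles Contain Dead Pairs

**Lemma 2.** *One can delete edges of $H$ so that at least $2^{-2j-2}C$ pairs in $U_0\times V_0$ are live and, for all $P\subseteq U_0$ and $Q\subseteq V_0$,*
$$\mathrm{crit}(P,Q)\le\Lambda\cdot\mathrm{dead}(P,Q)+\lambda\,(|P|+|Q|). \tag{5}$$

*Proof.* Delete each edge independently with probability $1/2$. Critical paths share edges heavily, so we apply concentration to sets of edges rather than to sets of pairs.

*Step 1: Choosing the deletions.* Fix $i$ and nonempty sets $P\subseteq U_i$, $Q\subseteq V_i$, and write $z=|P|+|Q|$. The *traffic* $w(e)$ of an edge $e$ is the number of critical pairs in $P\times Q$ whose path in $H$ uses $e$.

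For an integer $\theta\ge0$, let $E_\theta$ be the set of edges leaving $U_i$ with traffic above $\theta$. Let $F_\theta$ be the set of edges entering $V_i$ with traffic above $\theta$. These sets do not depend on the deletions. They are empty for $\theta\ge N$, since such an edge determines one end of the pair.

Call the outcome *good* if, for all $i,P,Q,\theta$, each of $E_\theta$ and $F_\theta$ that has at least $\kappa z$ edges loses at least a quarter of them. By Hoeffding's inequality, one such set fails with probability at most $e^{-\kappa z/8}=N^{-4z}$. The set $P\cup Q$ determines $i$, $P$ and $Q$. So the outcome fails to be good with probability at most
$$\sum_{z\ge2}N^z\cdot2N\cdot N^{-4z}\le4N^{-5}<2^{-2j-2},$$
where we used $N\ge2\cdot3^j$.

The fraction of critical pairs in $U_0\times V_0$ that are live lies in $[0,1]$ and has mean $2^{-2j-1}$. It is therefore at least $2^{-2j-2}$ with probability at least $2^{-2j-2}$. Fix a good outcome for which this happens.

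*Step 2: Restricting to few outer edges.* For given $P,Q$, let $\theta^*\ge0$ be the least integer with $|E_{\theta^*}|<\kappa z$, and put $E^*=E_{\theta^*}$. In the following sums, $e$ ranges over the edges leaving $U_i$. The number of critical pairs in $P\times Q$ whose first edge is outside $E^*$ is at most
$$\sum_e\min\{w(e),\theta^*\}=\sum_{\theta<\theta^*}|E_\theta|\le4\sum_{e\text{ deleted}}w(e)\le4\,\mathrm{dead}(P,Q). \tag{6}$$
The first inequality applies goodness to each $E_\theta$ with $\theta<\theta^*$.

Define $F^*$ in the same way from the sets $F_\theta$. Then $|F^*|<\kappa z$, and at most $4\,\mathrm{dead}(P,Q)$ critical pairs have their last edge outside $F^*$.

*Step 3: Removing one digit at a time.* We prove by downward induction on $i$ that, for all $P\subseteq U_i$ and $Q\subseteq V_i$,
$$\mathrm{crit}(P,Q)\le\big(8(j-i)+4\big)\,\mathrm{dead}(P,Q)+\kappa(2\kappa)^{j-i}(|P|+|Q|). \tag{7}$$
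This is trivial if $P$ or $Q$ is empty. For $i=j$, critical pairs are single edges, so (6) gives $\mathrm{crit}(P,Q)\le4\,\mathrm{dead}(P,Q)+\kappa z$.

Assume (7) for some $i\ge1$. Let $P\subseteq U_{i-1}$ and $Q\subseteq V_{i-1}$, and take $E^*,F^*$ from Step 2. For $\xi,\zeta\in\mathbb Z_M$, put $\nu=(\xi+\zeta)/2\in\mathbb Z_M$ and define:

- $P_{\xi\zeta}\subseteq U_i$, the heads of the edges of $E^*$ that take digit $i$ from $\xi$ to $\nu$;
- $Q_{\xi\zeta}\subseteq V_i$, the tails of the edges of $F^*$ that take digit $i$ from $\nu$ to $\zeta$.

Any two of $\xi,\nu,\zeta$ determine the third. Each edge of $E^*\cup F^*$ thus contributes to exactly one of these sets, and
$$\sum_{\xi,\zeta}\big(|P_{\xi\zeta}|+|Q_{\xi\zeta}|\big)\le2\kappa z. \tag{8}$$

Consider the critical pairs $(s,t)\in P\times Q$ with $s_i=\xi$, $t_i=\zeta$, first edge in $E^*$ and last edge in $F^*$. Removing these two edges from the path gives a critical pair $(s',t')\in P_{\xi\zeta}\times Q_{\xi\zeta}$.

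This map is a bijection. Given a critical pair $(s',t')$ in that rectangle, recover $s$ and $t$ by resetting digit $i$ to $\xi$ and $\zeta$. The edges $(s,s')$ and $(t',t)$ lie in $E^*$ and $F^*$. They have positive traffic, so $s\in P$ and $t\in Q$. Also $\zeta-\xi=2(\nu-\xi)$ with $\nu-\xi\in A$, so $(s,t)$ is critical.

If $(s',t')$ is dead, then so is $(s,t)$. Together with Step 2, this gives
$$\mathrm{crit}(P,Q)\le8\,\mathrm{dead}(P,Q)+\sum_{\xi,\zeta}\mathrm{crit}(P_{\xi\zeta},Q_{\xi\zeta}),
\qquad
\sum_{\xi,\zeta}\mathrm{dead}(P_{\xi\zeta},Q_{\xi\zeta})\le\mathrm{dead}(P,Q).$$
Apply (7) to each smaller rectangle and use (8). This proves (7) for $i-1$. The case $i=0$ is (5). ∎

The *core* is the subgraph given by Lemma 2. From now on, critical, live and dead pairs lie in $U_0\times V_0$.

### 4.3 From Rectangles to Tables

A key may carry different weights at different nodes. The next lemma handles this at a logarithmic cost. Put $\lambda'=\lambda(1+\log N)$.

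**Lemma 3.** *Let $u$ and $v$ be nonnegative vectors on $U_0$ and $V_0$, with $z$ nonzero entries in total. For every $q>0$,*
$$\sum_{(s,t)\text{ critical}}\min\{u_sv_t,q\}\le\Lambda\sum_{(s,t)\text{ dead}}u_sv_t+\lambda'qz .$$

*Proof.* Let $P,Q$ be the supports of $u,v$. For $\theta>0$, we partition $S_\theta=\{(s,t):u_sv_t>\theta\}$ into rectangles.

Sort $P$ by decreasing weight. Let $s^*$ be a median, and let $P^+$ and $P^-$ be the nodes before and after it. Put $Q^*=\{t\in Q:u_{s^*}v_t>\theta\}$. The rectangle $(P^+\cup\{s^*\})\times Q^*$ lies in $S_\theta$. The rest of $S_\theta$ lies in $P^+\times(Q\setminus Q^*)$ and $P^-\times Q^*$, and we recurse on these two products.

The two subproblems share no node, and each has at most $|P|/2$ sources. Hence every node belongs to at most $1+\log N$ rectangles. Summing (5) over the partition gives
$$\#\{\text{critical pairs in }S_\theta\}\le\Lambda\cdot\#\{\text{dead pairs in }S_\theta\}+\lambda'z .$$
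Integrate over $\theta\in(0,q)$. ∎

**Proposition 1.** *Let $q\ge2^{2j+5}\Lambda\delta$. Suppose that random tables $(x_s)_{s\in U_0}$ and $(y_t)_{t\in V_0}$ satisfy $\mathbb P[J(s,t)\ge q/2]\ge1/2$ on live pairs and $\mathbb E[J(s,t)]\le\delta$ on dead pairs. Then their total size $Z$ satisfies*
$$Z\ge\frac{|U_0|\,|V_0|}{\gamma},\qquad\text{where }\gamma=2^{2j+5}\lambda'\,(M/|A|)^j .$$

*Proof.* By nonnegativity, $\min\{J(s,t),q\}\le\sum_\omega\min\{x_s(\omega)y_t(\omega),q\}$. Apply Lemma 3 to each key, sum over keys, and take expectations:
$$\sum_{(s,t)\text{ critical}}\mathbb E\big[\min\{J(s,t),q\}\big]\le\Lambda\delta C+\lambda'qZ .$$
Each live pair contributes at least $q/4$, so the left side is at least $2^{-2j-4}qC$. On the right, $\Lambda\delta C\le2^{-2j-5}qC$. Hence $Z\ge C/(2^{2j+5}\lambda')$, and (4) completes the proof. ∎

## 5 Further Consequences for FAST-PPR

### 5.1 The Largest Table and Popular Targets

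**Corollary 1.** *Let $\ell=\min\{n,1/\delta,(m/\delta)^{1/3}\}$. Every graph has an accurate join scheme whose tables all have size $O(\ell\log n)$. On some graph, every join scheme satisfies*
$$\frac1n\sum_s\mathrm{size}(x_s)+\sum_t\pi(t)\,\mathrm{size}(y_t)\ge\frac{\ell}{2\eta},$$
*and hence has a table of size at least $\ell/(4\eta)$.*

*Proof.* If $\ell=\min\{n,1/\delta\}$, let each source store its values $\pi_s(t)>\delta/4$ under key $t$, and let each target $t$ store weight $1$ under key $t$. Otherwise, apply Theorem 1 with $\sigma=\lfloor\ell\rfloor$, for which $\tau(\sigma,1)\le4\ell$.

For the lower bound, every source table has size at least $1/2$, because $\pi_s(s)\ge\alpha>\delta$. This settles the case $\ell<\eta$. Otherwise, apply Theorem 2 with $r=1$ and $\sigma=\ell/\eta$, for which $\tau(\sigma,1)\ge\ell/2$. Either the first term exceeds $\sigma$, or the second is at least $\ell/(2\eta)$. ∎

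**Corollary 2.** *Let $1\le\sigma\le\min\{n,1/\delta\}/\eta$ and $\sigma\le\sqrt{d/\delta}$. On some graph, every join scheme with mean source table size at most $\sigma$ has a target table of size at least $n/(2\eta)$.*

*Proof.* Here $m/(\delta\sigma(\sigma+1))\ge n/2$, so $\tau(\sigma,1)\ge n/2$. Apply Theorem 2. ∎

The very large frontiers of popular targets are thus not peculiar to FAST-PPR. In this range, every join scheme with equally small source tables has very large target tables on some graph.

### 5.2 Total Storage

**Corollary 3.** *Let $1\le\sigma\le\min\{n,1/\delta\}/\eta$. On some graph, every join scheme with mean source table size at most $\sigma$ has target tables of total size at least*
$$\frac1{2\eta}\min\Big\{n^2,\ \frac n\delta,\ \frac m{\delta\sigma}\Big\}.$$

*Proof.* Apply Theorem 2 with $r=n$, and use $\sigma+n\le2n$. ∎

The first two terms are the cost of storing all significant values directly, and the third is the cost of the stored frontiers in [1]. Theorem 1 matches the minimum up to logarithmic factors. Balancing $\sigma$ against $d/(\delta\sigma)$ gives the first row of the table in Section 1.1. For $r=n$ and $\delta\ge1/n$, our core has $j=0$ and is a random bipartite graph, as in classical counting arguments. The additional layers are used only when $r<1/\delta$.

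### 5.3 Scope of the Lower Bound

Theorem 2 is not a lower bound for arbitrary data structures. It does not cover negative weights, a third table such as a global skeleton [5], or graph probes chosen using both $s$ and $t$. For random tables, it needs the expectation bound in Definition 1, which a constant success probability for each pair does not imply. The hard graphs are directed, and the factor $\eta$ makes the result asymptotic. We leave the undirected case open.

## References

[1] P. Lofgren, S. Banerjee, A. Goel, C. Seshadhri. FAST-PPR: Scaling personalized PageRank estimation for large graphs. KDD, 2014. arXiv:1404.3181.

[2] P. Lofgren, S. Banerjee, A. Goel. Personalized PageRank estimation and search: A bidirectional approach. WSDM, 2016.

[3] P. Lofgren. *Efficient Algorithms for Personalized PageRank.* PhD thesis, Stanford, 2015. arXiv:1512.04633.

[4] R. Andersen, C. Borgs, J. Chayes, J. Hopcroft, V. Mirrokni, S.-H. Teng. Local computation of PageRank contributions. WAW, 2007.

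[5] G. Jeh, J. Widom. Scaling personalized web search. WWW, 2003.

[6] S. Wang, Y. Tang, X. Xiao, Y. Yang, Z. Li. HubPPR: Effective indexing for approximate personalized PageRank. PVLDB, 2016.

[7] C. Bertram, M. V. Jensen, M. Thorup, H. Wang, S. Yan. Estimating random-walk probabilities in directed graphs. arXiv:2504.16481.

[8] C. Bertram, M. V. Jensen, M. Thorup, H. Wang, S. Yan. Instance-optimality of single-pair personalized PageRank. arXiv:2611.12198.

[9] D. Fogaras, B. Rácz, K. Csalogány, T. Sarlós. Towards scaling fully personalized PageRank: Algorithms, lower bounds, and experiments. *Internet Mathematics*, 2005.

[10] T. Sarlós, A. Benczúr, K. Csalogány, D. Fogaras, B. Rácz. To randomize or not to randomize: Space optimal summaries for hyperlink analysis. WWW, 2006.

[11] C. Gavoille, D. Peleg, S. Pérennes, R. Raz. Distance labeling in graphs. *J. Algorithms*, 2004.

[12] E. Cohen, E. Halperin, H. Kaplan, U. Zwick. Reachability and distance queries via 2-hop labels. *SIAM J. Comput.*, 2003.

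[13] A. Kosowski, P. Uznański, L. Viennot. Hardness of exact distance queries in sparse graphs through hub labeling. PODC, 2019. arXiv:1902.07055.

[14] I. Ruzsa, E. Szemerédi. Triple systems with no six points carrying three triangles. *Colloq. Math. Soc. János Bolyai* 18, 1978.

[15] W. Hesse. Directed graphs requiring large numbers of shortcuts. SODA, 2003.

[16] T. Kopelowitz, A. Korin, L. Roditty. Hardness results for approximate distance labeling in sparse graphs. arXiv:2611.02821.

[17] Sichen Wang. The value of Steiner hubs in two-hop distance labeling. arXiv:2611.01106.

[18] A. Bernstein et al. Reviving Thorup's shortcut conjecture. arXiv:2510.24954.

[19] A. Bernstein, H. Fleischmann, B. Haeupler, G. Hoppenworth, T. Saranurak. Polynomial lower bounds for Steiner shortcuts via test functions. arXiv:2611.07043.

[20] A. Razborov. On the distributional complexity of disjointness. *Theoret. Comput. Sci.*, 1992.

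[21] G. Braun, S. Fiorini, S. Pokutta, D. Steurer. Approximation limits of linear programs (beyond hierarchies). FOCS, 2012.

[22] H. Cohen, E. Porat. Fast set intersection and two-patterns matching. *Theoret. Comput. Sci.*, 2010.

[23] F. Behrend. On sets of integers which contain no three terms in arithmetical progression. *Proc. Natl. Acad. Sci. USA*, 1946.

## Appendix A: Details of the Lower Bound

*Proof of Theorem 2.*

**Slack.** Let $M$ be the least odd integer that is at least $2^{(\log n)^{2/3}}$. If $M^j\le n$, then $j\le(\log n)^{1/3}$. For such $j$ and any core with at most $n$ nodes,
$$\log\gamma=O\big((j+1)(\sqrt{\log M}+\log\log n)\big)=O\big((\log n)^{2/3}\big).$$
We can therefore fix $\beta=2^{O((\log n)^{2/3})}$ such that, for all these $j$ and cores,
$$\beta\ge16\gamma,\qquad\beta\ge12(j+1)M,\qquad\beta\ge\frac{2^{2j+6}\Lambda}{\alpha(1-\alpha)^{2j+3}}. \tag{9}$$
Set $\eta=\beta^7$.

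**Parameters.** Put
$$B=\beta\sigma,\qquad n'=n/\beta,\qquad m'=m/\beta,\qquad\delta'=\beta\delta .$$
The hypothesis on $\sigma$ gives $B\le\min\{n',1/\delta'\}$. Define
$$r'=\min\{\max\{r,B\},n'\},\qquad R=\min\{r',1/\delta'\},\qquad D=\lfloor r'/R\rfloor,\qquad K=\lfloor R/B\rfloor .$$
Then $B\le R\le r'\le n'$. Hence $D,K\ge1$ and $r'/4\le DKB\le r'$.

Let $a=M^j$, with $j\ge0$, be the largest power of $M$ not exceeding $\min\{B,1/(\delta'R)\}$. Finally, set
$$h=\lceil B/a\rceil,\qquad g=\left\lceil\frac{\min\{n',m'/h\}}{Da}\right\rceil .$$
Note that $B\le ah\le2B$. With $n_S=Dag$ and $n_T=DKah$, we obtain
$$n_S\le n'+Da\le2n',\qquad \frac{r'}4\le n_T\le2n',\qquad Dagh\le m'+Dah\le2m'. \tag{10}$$

**The graph.** Take $D$ disjoint copies of the core with parameters $M,j,g,h$, and extend them as follows.

- Give each node of each layer $V_0$ edges to $K$ new nodes, its *leaves*. There are $n_T$ leaves.
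- Give each of the $n_S$ nodes in the layers $U_0$ a set of $\lfloor n/(4n_S)\rfloor$ new in-neighbors, its *feeders*.
- Give each leaf $\lfloor n/(4n_T)\rfloor$ new in-neighbors, its *fans*.
- Add isolated nodes until there are $n$ nodes, and put a self-loop on every node that has no out-edge.

By (9) and (10), the cores and leaves have at most $6(j+1)n'\le n/2$ nodes. Feeders and fans add at most $n/2$ more. Also $n_S,n_T\le n/4$, so the two floors are at least $n/(8n_S)$ and $n/(8n_T)$.

The core edges and the edges from the layers $V_0$ to leaves number at most
$$2m'+4jMn'+2n'\le3(j+1)Mm'\le m/2 .$$
Every other edge is the only out-edge of its tail, so there are at most $n\le m/2$ of those. The graph thus has $n$ nodes and at most $m$ edges.

**PPR values.** Let $(s,t)$ be a critical pair in one copy. Let $\bar s$ be a feeder of $s$, and let $\bar t$ be a leaf of $t$. Every path from $\bar s$ to $\bar t$ passes through $s$ and $t$. So if the pair is dead, then $\pi_{\bar s}(\bar t)=0$.

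If the pair is live, there is a path of $2j+3$ edges from $\bar s$ to $\bar t$. The product of the out-degrees along it is at most
$$a^2hK\le2aBK\le2aR\le2/\delta' .$$
By (9), it follows that
$$\pi_{\bar s}(\bar t)\ge q:=\tfrac12\,\alpha(1-\alpha)^{2j+3}\beta\delta\ge2^{2j+5}\Lambda\delta>\delta .$$

**The leaves have large tables.** Consider a join scheme with mean source table size at most $\sigma$. For each node in a layer $U_0$, choose the feeder whose source table has the smallest size. The chosen tables have total size at most $8\sigma n_S$.

Fix a copy of the core and an index $c\in[K]$. Assign to each $s\in U_0$ the source table of its chosen feeder, and to each $t\in V_0$ the target table of its $c$-th leaf. By Definition 1, these tables satisfy the hypotheses of Proposition 1. Summing its conclusion over all copies and all $c$ gives
$$8\sigma n_SK+\sum_{\text{leaves }\bar t}\mathrm{size}(y_{\bar t})\ge\frac{DK\,(ag)(ah)}{\gamma}=\frac{n_SK\,ah}{\gamma}.$$
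By (9), $8\sigma=8B/\beta\le ah/(2\gamma)$, so the first term is at most half of the right side. Dividing by $n_T$, the mean size $Y$ of a leaf's target table satisfies
$$Y\ge\frac{ag}{2\gamma}\ge\frac{8ag}{\beta}. \tag{11}$$

**Comparison with $\tau$.** By the maximality of $a$, we have $h\le2B/a\le2M\max\{1,\delta'BR\}$. Also $1/D\ge R/r'=\min\{1,1/(\delta'r')\}$. Since $m'\ge n'$,
$$ag\ge\frac R{r'}\min\Big\{n',\frac{m'}h\Big\}\ge\frac1{2M}\min\Big\{n',\ \frac{n'}{\delta'r'},\ \frac{m'}{\delta'Br'}\Big\}.$$
Now $r'\le\beta(\sigma+r)$, and $\delta(\sigma+r)\le2\max\{1,\delta r\}$ because $\delta\sigma\le1$. Hence each of the three terms in the last minimum is at least $\tau(\sigma,r)/\beta^4$. With $2M\le\beta$ and (11), we get
$$Y\ge8\,\tau(\sigma,r)/\beta^6 .$$

**Conclusion.** There are $n_T\ge r'/4\ge r/(4\beta)$ leaves. Therefore
$$L_r\ge\min\{1,n_T/r\}\cdot Y\ge\tau(\sigma,r)/\beta^7 .$$
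A walk from a fan stops at its leaf with probability $1-\alpha$. So every leaf has global PageRank at least $(1-\alpha)/(8n_T)$. Since $\beta\ge1/(1-\alpha)$,
$$\sum_t\pi(t)\,\mathrm{size}(y_t)\ge\frac{1-\alpha}{8}\,Y\ge\tau(\sigma,r)/\beta^7 .$$
As $\eta=\beta^7$, both claims follow. ∎
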